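# Byzantine Stable Matching: General Networks and Fast Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

In byzantine stable matching, $n$ parties on two sides rank each other. The honest parties must choose partners consistently and without a blocking pair, whatever the corrupted parties do. Constantinescu, Dufay, Ghinea and Wattenhofer determined when this is possible in three synchronous topologies, for two sides of equal size with one corruption threshold each.

We characterize deterministic solvability for every communication graph, every adversary structure and all side sizes with $n\ge3$, both with and without signatures.

We also show that the thresholds of Constantinescu et al. can be attained deterministically in $O(\log^2 n)$ rounds. This holds in all their solvable settings without signatures, and in those with signatures where at least one side has an honest majority. Their protocols rely on broadcast, which needs $\Omega(n)$ rounds deterministically when a constant fraction of each side may fail. In that regime, we prove that stable matching needs $\Omega(\log n)$ rounds.

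## 1 Introduction

A matching between two groups of agents is *stable* if no two agents would both leave their partners for each other. Gale and Shapley [13] showed that one can always be found by a sequence of proposals and rejections. When the agents are processes in a network, they must find it without a trusted coordinator, and some of them may misbehave.

Constantinescu, Dufay, Ghinea and Wattenhofer [5] formalized this task as *byzantine stable matching* ($\mathsf{bSM}$). They consider sides $L$ and $R$ with $k$ parties each, of which up to $t_L$ and $t_R$ are byzantine. The network is fully-connected, *one-sided* (no channels inside $L$), or *bipartite* (no channels inside either side). For $k\ge2$, we call these the *standard settings*. Their main result is that the following conditions are necessary and sufficient.

| Network | Without signatures | With signatures |
|---|---|---|
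| Fully-connected | $\min(t_L,t_R)<k/3$ | always solvable |
| One-sided | $\min(t_L,t_R)<k/3$ and $t_R<k/2$ | $t_R<k$ or $t_L<k/3$ |
| Bipartite | $\min(t_L,t_R)<k/3$ and $t_L,t_R<k/2$ | $t_L,t_R<k$ or $\min(t_L,t_R)<k/3$ |

Their protocols first agree on all preference lists, using byzantine broadcast or agreement. If any $t\le n-2$ parties may fail, deterministic broadcast takes $t+1$ rounds [8, 9]. Yet $\mathsf{bSM}$ does not ask the parties to agree on a whole matching: each of its consistency requirements concerns two parties only. This raises the question:

> *In which networks is byzantine stable matching solvable, and does it have to be as slow as broadcast?*

**Our Contribution.** All our results concern deterministic synchronous protocols for $n\ge3$ parties. The first two allow any communication graph, any nonempty sides, and any subset-closed family of corruptible sets.

- Without signatures, $\mathsf{bSM}$ is solvable if and only if no three corruptible sets cover all parties and no two together disconnect the network (Theorem 2).
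- With signatures, $\mathsf{bSM}$ is solvable if and only if the following holds. Whenever a corruptible set splits the remaining parties into two groups with no channel between them, both groups lie in the same side, and at least one of them is not corruptible (Theorem 3).
- Every solvable standard setting admits an $O(\log^2n)$-round protocol, provided that $\min(t_L,t_R)<k/2$ (Theorem 4). Without signatures, the proviso follows from solvability.
- Every standard setting needs at least $\min\{t_L+1,\ t_R+1,\ \log_2(n-1)-1\}$ rounds. If $t_L=t_R=k-1$, it needs $n-2$ rounds, so the proviso cannot simply be dropped (Theorem 5).

The fast protocol is the main technical contribution. Its parties need never agree on all lists. Each keeps a set of permitted Gale–Shapley proposals, and the parties shrink the *effect* of their disagreement until it touches only proposals of byzantine parties. In the standard settings, communication and computation are polynomial. The protocol uses a fixed table of polynomial size, independent of the inputs, whose existence we prove by the probabilistic method.

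**Related work.** The closest work is [5], and we know of no earlier deterministic $\mathsf{bSM}$ protocol that takes $o(n)$ rounds when a constant fraction of each side may fail. Randomized agreement can be fast in expectation [20], whereas our bounds hold in every execution. Without faults, fast algorithms are known for *almost* stable matchings [4, 12]. Ghinea, Kuhn, Liu-Zhang and Parsaeian [14] study the round complexity of locally checkable problems under crashes.

The two conditions of Theorem 2 are familiar from broadcast [11] and reliable transmission [16]. What is new is their necessity for the weaker task $\mathsf{bSM}$. Like [5], we prove necessity with the scenario technique of [10]. Theorem 3 extends an attack from [5] and uses a coordinated-attack argument [15]. Our round lower bounds combine a path instance, as in [12], with the layering method of [19].

The fast protocol borrows several ideas. Graded primitives are due to Feldman and Micali [20], and approximate agreement to Dolev et al. [7]; for bisection by graded agreement, see [17]. Our committee subroutine combines phase kings [3], a separate king for each coordinate [6], the expulsion of inconsistent senders [2], and fixed random orders as in write-all algorithms [1]. The fact that one proposal triggers at most one other underlies Subramanian's view of stable matching as a comparator network [21].

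## 2 Preliminaries

**Parties and faults.** The parties form a set $V=L\cup R$, with $L,R$ disjoint and nonempty and $n=|V|\ge3$. They communicate in synchronous rounds over the edges of a known undirected graph $G$, and a receiver knows which neighbor sent each message.

A known, nonempty, subset-closed family lists the *corruptible* sets. In each execution, the parties of one corruptible set are byzantine and the others are honest. Our protocols are correct in every such execution, so corruptions may be adaptive. A *quorum* is a set whose complement is corruptible.

In *authenticated* settings, parties have ideal unforgeable signatures, and every signed message names its subprotocol instance and round. In *unauthenticated* settings there are no signatures.

**The problem.** Each party's input is a strict ranking of the other side. Every partner is preferred to having none.

**Definition 1** ($\mathsf{bSM}$ [5]). A protocol solves $\mathsf{bSM}$ if it guarantees:

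- *(Termination)* Each honest party outputs a party of the other side, or nobody.
- *(Symmetry)* If $u,v$ are honest and $u$ outputs $v$, then $v$ outputs $u$.
- *(Stability)* No two honest parties strictly prefer each other to their outputs.
- *(Non-competition)* No two honest parties output the same party.

Two parties that rank each other first are *mutual favorites*. By stability and symmetry, honest mutual favorites output each other.

**Building blocks.** We replace broadcast by a weaker primitive.

**Definition 2** (Graded Agreement, $\mathsf{GA}$). Each party inputs a value and outputs a value with a grade in $\{0,1\}$. If all honest inputs are $x$, all honest parties output $x$ with grade 1. If some honest party outputs $x$ with grade 1, all honest parties output $x$.

The next two lemmas are standard. Appendix A.1 proves them in the form we need.

**Lemma 1.** *In a fully-connected network, $\mathsf{GA}$ takes two rounds if no three corruptible sets cover $V$. With signatures, it takes four rounds if no two corruptible sets cover $V$.*

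**Lemma 2** (Approximate Agreement, $\mathsf{AA}$). *Suppose the parties hold integers from a known range of length $M\ge2$. With $O(\log M)$ successive batches of $O(M)$ parallel calls to $\mathsf{GA}$, the honest parties obtain integers that differ by at most 1 and lie between the least and the greatest honest input.*

## 3 Restricted Gale–Shapley Runs

This section studies runs of the Gale–Shapley algorithm in which only some proposals are permitted. Fix a preference list for each party, and append an entry $\mathsf{none}$ to each list of a party in $L$. The set $E$ of *proposals* contains:

- a pair $(m,w)$ for each $m\in L$ and $w\in R\cup\{\mathsf{none}\}$, *owned* by $m$;
- a *veto* $(*,w)$ for each $w\in R$, owned by $w$, which $w$ ranks above all other proposals to it.

A veto takes its owner out of the market. Note that $|E|\le n^2$.

A proposal to $w\in R$ is *rejected in* $S\subseteq E$ if $S$ contains both it and a proposal that $w$ ranks higher. The set $\mathrm{en}(S)$ of proposals *enabled by* $S$ consists of all vetoes, the first proposal of each $m\in L$, and each proposal whose predecessor in its owner's list is rejected in $S$. Write $\partial S=\mathrm{en}(S)\setminus S$.

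The map $\mathrm{en}$ is monotone. Adding one proposal to a set causes at most one new rejection, so

$$|\mathrm{en}(P)\setminus\mathrm{en}(Q)|\le|P\setminus Q|\qquad\text{for all }P,Q\subseteq E.\tag{1}$$

A set is *feasible* if it can be ordered so that each element is enabled by the set of earlier ones. A feasible $P$ satisfies $P\subseteq\mathrm{en}(P)$. Unions of feasible sets are feasible, so each $A\subseteq E$ has a largest feasible subset $\langle A\rangle$. It is found by iterating $S\mapsto\mathrm{en}(S)\cap A$ from $\emptyset$, and $\partial\langle A\rangle$ is disjoint from $A$.

For feasible sets $P\subseteq P'$, define

$$N(P,P')=|P'\setminus P|,\qquad d(P,P')=|\partial P\cap P'|.$$

The first number counts the proposals separating the two runs. The second counts those that could be made immediately.

**Lemma 3.** *The following hold for feasible sets.*

*(a) If $P'\not\subseteq P$, then $\partial P\cap P'\ne\emptyset$.*

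*(b) If $P\subseteq S\subseteq S'\subseteq P'$, then $d(S,S')\le d(P,P')$.*

*(c) $|P\cap\partial Q|\ge|\partial P\setminus\mathrm{en}(Q)|$.*

*Proof.* For (a), take the first element outside $P$ in a feasible ordering of $P'$.

For (b), inequality (1) gives $|\partial S|=|\mathrm{en}(S)|-|S|\le|\mathrm{en}(P)|-|P|=|\partial P|$. Also $\partial P\setminus P'\subseteq\partial S\setminus P'$. Hence $|\partial S\cap S'|\le|\partial S\cap P'|\le|\partial P\cap P'|$.

For (c), the left side of (1) equals $|P\setminus\mathrm{en}(Q)|+|\partial P\setminus\mathrm{en}(Q)|$. Its right side equals $|P\setminus\mathrm{en}(Q)|+|P\cap\partial Q|$. ∎

## 4 Stable Matching from Graded Agreement

**Theorem 1.** *In a fully-connected network where $\mathsf{GA}$ takes $O(1)$ rounds, $\mathsf{bSM}$ is solvable in $O(\log^2n)$ rounds. Given a fixed table of polynomial size, the protocol uses polynomially many calls to $\mathsf{GA}$ on values of polynomial length, and polynomial additional communication and computation.*

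Each party $p$ maintains a set $A_p\subseteq E$ of permitted proposals. Subscripts $p,q$ always denote honest parties, and we omit them in code. At any moment, let

$$A^-=\bigcap_pA_p,\qquad A^+=\bigcup_pA_p,\qquad P^-=\langle A^-\rangle,\qquad P^+=\langle A^+\rangle.$$

A proposal in $A^+\setminus A^-$ is *disputed*. Every element of $\partial P^-\cap P^+$ is disputed. A step is *conservative* if it removes nothing from $A^-$ and adds nothing to $A^+$.

Our goal is that no proposal in the *gap* $P^+\setminus P^-$ has an honest owner. Write $N=N(P^-,P^+)$ and $d=d(P^-,P^+)$. In each phase, the parties select a layer of $O(d)$ proposals partway through the gap and ask its owners to settle the disputes.

If these owners visibly fail, they are all byzantine. Their layer can then be forbidden, which shrinks $P^+$. If they succeed, either $d$ drops or $P^-$ advances a long way. In each case $Nd$ falls by a constant factor.

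### 4.1 Subroutines

For now, assume that all honest parties compute with the same lists, and that these include the true lists of the honest parties. Lemma 9 removes this assumption.

**Nested estimates.** In $\mathsf{Ladder}(b)$, the parties run $\mathsf{AA}$ for all $e\in E$ in parallel, with input $-b$ if $e\in A$ and $b+1$ otherwise. For $|i|\le b$, let $A[i]$ be the set of proposals with output at most $i$. Each party then sets $A:=A[0]$.

This takes $O(\log(b+1))$ rounds. Lemma 2 gives $A_p[i]\subseteq A_q[i+1]$, and

$$A^-_{\rm before}\subseteq A_p[-b]\subseteq A_p[-1]\subseteq A^-_{\rm after}\subseteq A^+_{\rm after}\subseteq A_p[1]\subseteq A_p[b]\subseteq A^+_{\rm before}.\tag{2}$$

In particular, $\mathsf{Ladder}$ is conservative.

**A nearly common run.** Let $B=n^2+10$. In $\mathsf{Replay}$, the parties call $\mathsf{Ladder}(B)$ and then compute locally

$$Q(-B)=\emptyset,\qquad Q(i+1)=\mathrm{en}(Q(i))\cap A[i]\quad(-B\le i<B).$$

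Thus the outputs of $\mathsf{AA}$ serve as release times in a simulated Gale–Shapley run.

**Lemma 4.** *Let $P^\pm$ refer to the moment before $\mathsf{Replay}$.*

*(a) The sets $Q_p(i)$ are feasible and increase with $i$.*

*(b) $Q_p(i)\subseteq Q_q(i+1)$ for $-B\le i<B$.*

*(c) For $-10\le i<B$, we have $P^-\subseteq Q_p(i)\subseteq P^+$ and $|Q_p(i+1)\setminus Q_p(i)|\le d(P^-,P^+)$.*

*Proof.* Parts (a) and (b) follow by induction from the monotonicity of $\mathrm{en}$ and from $A_p[i]\subseteq A_q[i+1]$.

Each $Q_p(i)$ is a feasible subset of $A^+$, and so lies in $P^+$. We have $P^-\subseteq A_p[i]$ for all $i$. By Lemma 3(a), each step therefore adds an element of $P^-$ until all are present, which takes at most $n^2$ steps. Finally, $Q_p(i+1)\setminus Q_p(i)\subseteq\partial Q_p(i)\cap P^+$, and Lemma 3(b) bounds the size of this set. ∎

**Settling disputes.** Let $\gamma=1/256$. Each proposal $e$ has a fixed order $\sigma_e$ on $V$, which determines who arbitrates it. These orders form the table in Theorem 1.

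**Lemma 5.** *There are $r=O(\log n)$ and orders $(\sigma_e)_{e\in E}$ with the following property. Let $V\supseteq K_0\supseteq\dots\supseteq K_r\ne\emptyset$. For all but at most $\gamma|K_0|$ proposals $e$, there is an $s<r$ such that the $\sigma_e$-first member of $K_s$ belongs to $K_{s+1}$.*

*Proof.* Choose the orders independently and uniformly. Fix a chain with $|K_0|=\kappa$, and put $f_s=1-|K_{s+1}|/|K_s|$.

The first member of $K_s$ is outside $K_{s+1}$ with probability $f_s$. This event is independent of the relative order on $K_{s+1}$, which determines all later events. So $e$ is exceptional with probability $\prod_sf_s$. This is at most $n4^{-r}$, because $f_s(1-f_s)\le1/4$ and $\prod_s(1-f_s)\ge1/n$.

Choose $r=O(\log n)$ with $n(r+1)(n^34^{-r})^\gamma\le1/3$. By a union bound over sets of $\lfloor\gamma\kappa\rfloor+1$ proposals, the chain has more than $\gamma\kappa$ exceptions with probability at most $(n^34^{-r})^{\gamma\kappa}$. There are at most $(n(r+1))^\kappa$ chains with $|K_0|=\kappa$. The total failure probability is at most $\sum_{\kappa\ge1}3^{-\kappa}=1/2$. ∎

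In the next subroutine, each party inputs a set $K\subseteq V$. These sets may differ between parties. Missing or malformed values are read as $\bot$.

> **Subroutine $\mathsf{Committee}(K)$**
>
> Repeat steps 1–4 for $r$ iterations.
>
> 1. Call $\mathsf{Ladder}(2)$ and send $A[0]$ to everyone.
> 2. For all $c\in V$ in parallel, run $\mathsf{GA}$. Input the set received from $c$ if $c\in K$, and $\bot$ otherwise. Call the output $Y_c$.
> 3. Remove $c$ from $K$ unless $Y_c$ is a set, has grade 1, and satisfies $A[-1]\subseteq Y_c\subseteq A[1]$.
> 4. Let $c(e)$ be the $\sigma_e$-first party $c$ with $Y_c\neq\bot$. Set $A:=A[-2]\cup\{e\in A[2]: c(e)\text{ exists and }e\in Y_{c(e)}\}$.
>
> Finally, call $\mathsf{Ladder}(1)$ and return $\mu:=|A[1]\setminus A[-1]|$.

**Lemma 6.** *$\mathsf{Committee}$ is conservative and takes $O(\log n)$ rounds. For every honest $p$, at most $\mu_p$ proposals are disputed afterwards. If some honest party belongs to all honest input sets, and their union has size $\kappa$, then $\mu_p\le\gamma\kappa$.*

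*Proof.* By (2), each iteration is conservative. Also by (2), $\mu_p$ lies between the numbers of disputed proposals after and before the final $\mathsf{Ladder}$. It remains to prove the last claim.

Let $K_s$ be the union of the honest sets $K$ after $s$ iterations. These unions are nested. An honest party $c$ that belongs to every honest set stays in all of them: its message gets grade 1, and $A_p[-1]\subseteq A_c[0]\subseteq A_p[1]$. Thus $K_r\ne\emptyset$.

Suppose that the $\sigma_e$-first member $c$ of $K_s$ lies in $K_{s+1}$, and consider iteration $s+1$. For parties outside $K_s$, all honest parties input $\bot$ and hence output $\bot$. Some honest $p$ keeps $c$, so all honest parties output the same set $Y_c$. All of them therefore choose $c(e)=c$. For every honest $q$,

$$A_q[-2]\subseteq A_p[-1]\subseteq Y_c\subseteq A_p[1]\subseteq A_q[2].$$

So $q$ permits $e$ after step 4 exactly when $e\in Y_c$, and $e$ is undisputed from then on. By Lemma 5, at most $\gamma\kappa$ disputes survive the $r$ iterations. ∎

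### 4.2 The Protocol

> **Protocol $\Pi_{\mathsf{fast}}$**
>
> *Setup.* Send your list to everyone. For each party, run $\mathsf{GA}$ on the list received from it, and use the output as its list (a default list if the output is malformed). Let $A$ contain all proposals of the parties in $L$ whose lists have grade 1, and the vetoes of the parties in $R$ whose lists have grade 0.
>
> *Phases.* Repeat $\lceil256\ln n\rceil$ times:
>
> 1. Call $\mathsf{Ladder}(1)$. Set $S:=\langle A[-1]\rangle$ and $S':=\langle A[1]\rangle$.
> 2. Run $\mathsf{AA}$ on $\lfloor N(S,S')/(4d(S,S'))\rfloor$, or on 0 if $S=S'$. Call the output $\tau$.
> 3. Call $\mathsf{Committee}$ on the set of owners of $S'\setminus S$.
> 4. Call $\mathsf{Replay}$. Write $W(j):=Q(\tau+j)\setminus Q(\tau-j)$.
> 5. Call $\mathsf{Committee}$ on the set of owners of $W(5)$, obtaining $\mu$.
> 6. If $\mu>\gamma|W(7)|$, set $A:=A\setminus W(3)$.
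>
> *Output.* Call $\mathsf{Replay}$. A party in $L$ outputs the recipient of its last proposal in $Q(0)$. A party in $R$ outputs its best proposer in $Q(0)$. If there is no such party, it outputs nobody.

The protocol takes $O(\log^2n)$ rounds. Honest values of $\tau$ lie in $[0,n^2]$ and differ by at most 1, so Lemma 4(b) gives

$$W_p(j)\subseteq W_q(j+2)\qquad(1\le j\le5).\tag{3}$$

The analysis has three lemmas. Lemma 7 shows that deletions are safe, Lemma 8 shows that each phase makes progress, and Lemma 9 handles differing lists. Within a phase, subscripts $0,1,2$ refer to its start, the end of line 3, and its end.

**Lemma 7.** *All proposals of honest parties in $L$ stay in $A^-$, and the vetoes of honest parties in $R$ stay outside $A^+$. In every phase,*

$$P_0^-\subseteq S_p\subseteq P_1^-\subseteq P_2^-\subseteq P_2^+\subseteq P_1^+\subseteq S'_p\subseteq P_0^+.\tag{4}$$

*Proof.* The first statement holds after the setup, because honest lists get grade 1. Lines 1–5 are conservative, and line 6 only deletes.

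Suppose that $W_p(3)$ contains a proposal with an honest owner. By (3), this owner belongs to every honest input set in line 5. Also by (3), the union of these sets has size at most $|W_p(7)|$. Lemma 6 gives $\mu_p\le\gamma|W_p(7)|$, so $p$ deletes nothing.

By Lemma 4(c), $P_1^-\subseteq Q_p(\tau_p-3)$, so no honest party deletes an element of $P_1^-$. Hence $P_1^-\subseteq P_2^-$. The other inclusions follow from (2), from conservativeness, and from the fact that line 6 only deletes. ∎

Write $N_i=N(P_i^-,P_i^+)$ and $d_i=d(P_i^-,P_i^+)$. By (4) and Lemma 3(b), neither quantity increases with $i$.

**Lemma 8.** *If the gap at the end of a phase contains a proposal with an honest owner, then $N_2d_2\le\frac{63}{64}N_0d_0$.*

*Proof.* Put $N=N_0$, $d=d_0$ and $\lambda=N/d$; here $d\ge1$ by Lemma 3(a). We may assume $N_2>N/2$ and $d_2>d/2$, since otherwise the product has halved.

We first locate $\tau$. By (4), the honest owner belongs to every honest input set in line 3, and the union of these sets has size at most $N$. Lemma 6 yields $d/2<d_1\le\gamma N$, so $\lambda>128$.

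By (4) and Lemma 3(b), we have $N/2<N(S_p,S_p')\le N$ and $d/2<d(S_p,S'_p)\le d$. All honest inputs in line 2, and thus all honest outputs, lie in $[\lambda/8-1,\lambda/2]$. In particular,

$$6+\lambda/16\le\tau_p\le\lambda/2.\tag{5}$$

Below, $A_p[\cdot]$ denotes the sets computed in line 4. Just before line 6, we have $A_p[-1]\subseteq A^-$ and $A^+\subseteq A_p[1]$. It follows that

$$P_2^+\cap\mathrm{en}(Q_p(i))\subseteq Q_p(i+1)\qquad(1\le i<B).\tag{6}$$

*Case 1: the test in line 6 succeeds at every honest party.* Fix an honest $p$. By (3), every deleted proposal lies in $W_p(5)$, which by (5) is disjoint from $Q_p(0)$. Since $Q_p(0)$ is a feasible subset of $A_p[-1]$, we get $Q_p(0)\subseteq P_2^-$.

Next, $P_2^+\subseteq Q_p(\tau_p)$. Otherwise, Lemma 3(a) gives some $e\in P_2^+\cap\partial Q_p(\tau_p)$. By (6), $e\in W_p(1)$. By (3), every honest party then deletes $e$, which contradicts $e\in P_2^+$.

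Lemma 4(c) and (5) now give $N_2\le|Q_p(\tau_p)\setminus Q_p(0)|\le d\tau_p\le N/2$, contrary to our assumption.

*Case 2: the test fails at some honest party $p$.* By Lemmas 6 and 4(c), the number of disputed proposals before line 6 is at most

$$\mu_p\le\gamma|W_p(7)|\le14\gamma d<d/4.$$

Every proposal that becomes disputed in line 6 lies in $W_p(5)$. The set $\partial P_2^-\cap P_2^+$ has more than $d/2$ elements, all disputed. Therefore

$$D:=\partial P_2^-\cap P_2^+\cap W_p(5)$$

has more than $d/4$ elements.

Let $1\le i\le\tau_p-6$. No element of $D$ is enabled by $Q_p(i)$, since (6) would put it in $Q_p(\tau_p-5)$, outside $W_p(5)$. Lemma 3(c) thus gives

$$|P_2^-\cap\partial Q_p(i)|\ge|D|>d/4.$$

By (6), the set on the left lies in $Q_p(i+1)\setminus Q_p(i)$. These sets are disjoint for different $i$, and they avoid $P_0^-\subseteq Q_p(1)$. Summing over $i$ and using (5),

$$|P_2^-\setminus P_0^-|\ge(\tau_p-6)\,d/4\ge N/64.$$

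Hence $N_2\le\frac{63}{64}N$, while $d_2\le d$. ∎

Call a party *confirmed* if some honest party gives its list grade 1 in the setup. All honest parties hold the same list for a confirmed party. Every honest party is confirmed, with its true list. Define the *reference lists* to be these common lists, completed arbitrarily for unconfirmed parties.

**Lemma 9.** *The honest parties behave exactly as if they all computed with the reference lists.*

*Proof.* After the setup, the proposals of unconfirmed parties in $L$ are outside $A^+$. The vetoes of unconfirmed parties in $R$ are in $A^-$, and hence in $P^-$. As long as the computations agree with the reference lists, both facts persist: $A^+$ never grows, and line 6 deletes nothing from $P_1^-$.

A party uses the lists of others only to evaluate expressions $\mathrm{en}(S)\cap A'$, where $S,A'\subseteq A^+$ and $S$ is either empty or contains all vetoes of unconfirmed parties. Here $A^+$ may be taken just after the setup. The list of an unconfirmed $m\in L$ is irrelevant, since $m$ has no proposal in $S$ or $A'$. The list of an unconfirmed $w\in R$ is irrelevant, since its veto causes every other proposal to $w$ in $S$ to be rejected. The claim follows by induction along the execution. ∎

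**Putting it all together.**

*Proof of Theorem 1.* The complexity bounds and termination follow from the code. By Lemma 9, we may work with the reference lists.

Let $P^\pm$ refer to the end of the last phase. If the gap contains a proposal with an honest owner, then by (4) so did every earlier gap. Lemma 8 then gives $Nd\le n^4(63/64)^{256\ln n}<1$ for the final gap. This is impossible, since a nonempty gap has $N,d\ge1$.

Thus an honest $m\in L$ has the same proposals in $P^-$ and $P^+$. By Lemma 4(c), it has these same proposals in every final set $Q_p(0)$. They form a nonempty prefix of its list, and all but the last are rejected in each of these sets. The last one is not rejected in $P^+$: otherwise its successor, which is in $A^+$ by Lemma 7, would be in $P^+$. Recall also that $P^+$ contains no veto of an honest party.

*Symmetry.* Let $m\in L$ and $w\in R$ be honest. If $m$ outputs $w$, then $(m,w)$ is in $Q_w(0)$ and is not rejected there, so $w$ outputs $m$. If $w$ outputs $m$, then $(m,w)$ is in $Q_w(0)$ and is not rejected there. It is therefore the last proposal of $m$, and $m$ outputs $w$.

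*Stability.* If $m$ prefers $w$ to its output, then $(m,w)\in Q_w(0)$. So $w$ outputs a party that it ranks at least as high as $m$.

*Non-competition.* Two honest parties in $L$ cannot both output $w$, because only one proposal to $w$ is unrejected in $P^+$. Suppose that honest $w,w'\in R$ both output $m$, who may be byzantine, and that $w$ precedes $w'$ in the reference list of $m$. Since $(m,w')\in Q_{w'}(0)$, this set also contains the successor of $(m,w)$. Hence $(m,w)$ is rejected in $Q_{w'}(-1)$. By Lemma 4(b), it is rejected in $Q_w(0)$, a contradiction. ∎

## 5 Solvability in Unauthenticated Settings

We now turn to arbitrary communication graphs.

**Theorem 2.** *Without signatures, $\mathsf{bSM}$ is solvable if and only if:*

*(i) no three corruptible sets cover $V$; and*

*(ii) $G-(Z_1\cup Z_2)$ is connected for all corruptible $Z_1,Z_2$.*

*In that case $O(\Lambda\log^2n)$ rounds suffice, where $\Lambda$ is the largest diameter of the graphs in (ii).*

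**Sufficient conditions.** We simulate a fully-connected network, as in reliable message transmission [16]. On general graphs, this simulation may use exponential communication.

**Lemma 10.** *If (ii) holds, one round of a fully-connected network can be simulated in $\Lambda$ rounds.*

*Proof.* Party $u$ sends its message to $v$ along every path with at most $\Lambda$ edges. Party $v$ accepts $x$ if, for some corruptible $Z'\subseteq V\setminus\{u,v\}$, all these paths that avoid $Z'$ delivered $x$. It uses a default unless exactly one value qualifies.

Let $u,v$ be honest. The true byzantine set $Z$ makes the correct message qualify. For any $Z'$, one of the paths avoids $Z\cup Z'$ and delivers the correct message, so no other value qualifies. ∎

**Necessary conditions.** We run a supposed protocol on a *chain* of blocks. Each block is a separate copy of a set of parties, with its own inputs. Two copies are linked if they lie in equal or consecutive blocks and their originals are adjacent in $G$. All other channels are silent.

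A segment of the chain is *realizable* if its copies have the views of the honest parties in some legal execution. For each segment named below, the missing parties form a corruptible set, and all edges of $G$ among the segment's parties are present. The missing parties realize the segment by simulating the rest of the chain.

**Lemma 11.** *If (i) fails, $\mathsf{bSM}$ is not solvable without signatures.*

*Proof.* By subset-closure and $n\ge3$, we can partition $V$ into three nonempty corruptible sets. Choose one party from each, not all from the same side; this is possible because both sides are nonempty. Name the sets $Z_0,Z_1,Z_2$ so that the chosen $a\in Z_1$ and $c\in Z_2$ are on the side opposite to the chosen $v\in Z_0$.

In the chain $Z_0,Z_1,Z_2,Z_0$, any two consecutive blocks are realizable. Let $a$ and the first copy of $v$ be mutual favorites, and likewise $c$ and the second copy. The first pair of blocks forces $a$ to output $v$, and the last pair forces $c$ to output $v$. The middle pair then violates non-competition. ∎

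**Lemma 12.** *If $G-(Z_1\cup Z_2)$ is disconnected for some corruptible $Z_1,Z_2$, then $\mathsf{bSM}$ is not solvable without signatures.*

*Proof.* We may take $Z_1,Z_2$ disjoint. Split the other parties into nonempty sets $X,Y$ with no edge between them. In the chain

$$X,\ Z_1,\ Y,\ Z_2,\ X,\ Z_1,\ Y,$$

blocks 1–3, 3–5 and 5–7 are realizable. Write $x^i$ for the copy of $x$ in block $i$.

Suppose that some $u\in X$ and $v\in Y$ are on opposite sides. Pick a third party $w$. Exchanging $Z_1$ and $Z_2$ if needed, assume $w\notin Z_2$. Let $u^1,v^3$ be mutual favorites. In blocks 5–7, let $w$ be a mutual favorite with whichever of $u^5,v^7$ is on the other side. Then $v^3$ outputs $u$. Applying symmetry twice, $u^5$ outputs $v$ and $v^7$ outputs $u$. But one of these two must output $w$.

Otherwise, $X\cup Y$ lies in one side. Pick $v$ on the other side, say in $Z_1$, and pick $a\in X$ and $c\in Y$. Let $v^2,c^3$ be mutual favorites, and likewise $a^5,v^6$. Both $c^3$ and $a^5$ output $v$, which violates non-competition in blocks 3–5. ∎

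*Proof of Theorem 2.* Sufficiency and the round bound follow from Lemma 10, Lemma 1 and Theorem 1. Necessity follows from Lemmas 11 and 12. ∎

## 6 Solvability in Authenticated Settings

With signatures, the adversary may sometimes be allowed to disconnect the honest parties. A *separation* is a partition $(X,Z,Y)$ of $V$ in which $Z$ is corruptible (possibly empty), $X$ and $Y$ are nonempty, and no edge joins $X$ to $Y$.

**Theorem 3.** *With signatures, $\mathsf{bSM}$ is solvable if and only if every separation $(X,Z,Y)$ satisfies:*

*(i) $X\cup Y\subseteq L$ or $X\cup Y\subseteq R$; and*

*(ii) at least one of $X,Y$ is not corruptible.*

**Sufficient conditions.** We use two published results. The Gale–Shapley algorithm deterministically computes a stable matching for any lists and side sizes [13]. The Dolev–Strong protocol gives broadcast in a fully-connected authenticated network, within $n$ rounds and against any number of corruptions [8]. That is, all honest parties output the same value, which is the sender's input if the sender is honest.

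**Lemma 13.** *If every separation satisfies (i) and (ii), $\mathsf{bSM}$ is solvable with signatures.*

*Proof.* Simulate each round of a fully-connected network by flooding signed, addressed messages for $n-1$ rounds. Each party $p$ proceeds as follows.

1. Broadcast its list by Dolev–Strong, and replace malformed outputs by default lists.
2. Compute the Gale–Shapley matching $M_p$, sign it, and send it to everyone.
3. Output according to $M_p$ if it receives signatures on $M_p$ from a quorum. Otherwise, output nobody.

Let $Z$ be the byzantine set and $C$ a component of $G-Z$. Messages between members of $C$ are delivered and cannot be forged. The members of $C$ thus see a Dolev–Strong execution in which everyone outside $C$ is byzantine. So $M_p$ is the same throughout $C$, and it is computed from their true lists.

If $G-Z$ is connected, the honest parties form the required quorum, and all follow one stable matching.

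Otherwise, (i) puts all honest parties on one side, so only non-competition needs proof. Suppose that honest $p,q$ both obtain quorums and $M_p\ne M_q$. Let $X$ be the honest parties that computed $M_p$, and let $Y$ be the other honest parties. Then $(X,Z,Y)$ is a separation. The quorum of $p$ avoids $Y$ and that of $q$ avoids $X$, so both sets are corruptible. This contradicts (ii). Hence all honest parties that output a partner follow the same matching. ∎

**Necessary conditions.**

**Lemma 14.** *If a separation violates (i), $\mathsf{bSM}$ is not solvable.*

*Proof.* There are $u\in X$ and $v\in Y$ on opposite sides. Fix a protocol and inputs, and let $T$ be a round by which everyone outputs in the fault-free execution.

In execution $\mathcal E(i,j)$, the parties of $Z$ follow the protocol, except that they send nothing to $X$ after round $i$ and nothing to $Y$ after round $j$. Suppose $|i-j|\le1$. An omission affects only messages of later rounds, so everything that $Z$ delivers to $X$ or $Y$ is as in the fault-free execution. The view of $X$ is thus independent of $j$, and the view of $Y$ is independent of $i$.

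By symmetry, $u$ outputs $v$ exactly when $v$ outputs $u$. Whether they do so is therefore constant along

$$\mathcal E(T,T),\ \mathcal E(T,T-1),\ \mathcal E(T-1,T-1),\ \dots,\ \mathcal E(0,0).$$

In $\mathcal E(0,0)$, the answer is a function of the inputs in $X$ alone, and also of the inputs in $Y$ alone. So it does not depend on the inputs, and the same holds for fault-free executions.

However, $u$ and $v$ are matched when they are mutual favorites. They are not matched when one of them and a third party are mutual favorites. ∎

**Lemma 15.** *If a separation satisfies (i) and violates (ii), $\mathsf{bSM}$ is not solvable.*

*Proof.* Pick $a\in X$, $c\in Y$, and $v\in Z$ on the other side. In one legal execution, $Y$ is silent and $a,v$ are mutual favorites, so $a$ outputs $v$. In another, $X$ is silent and $c,v$ are mutual favorites, so $c$ outputs $v$.

Now corrupt $Z$, and let it play the first execution with $X$ and the second with $Y$. It needs only its own signing keys to do so. The honest parties $a$ and $c$ both output $v$. ∎

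*Proof of Theorem 3.* Lemma 13 gives sufficiency, and Lemmas 14 and 15 give necessity. ∎

## 7 Round Complexity in the Standard Settings

We return to the three topologies of [5], with $|L|=|R|=k\ge2$.

**Theorem 4.** *In every solvable standard setting with $\min(t_L,t_R)<k/2$, $\mathsf{bSM}$ is solvable in $O(\log^2n)$ rounds. Given the table of Lemma 5, communication and computation are polynomial. This includes every solvable unauthenticated standard setting.*

**Theorem 5.** *In every standard setting, a deterministic $\mathsf{bSM}$ protocol needs at least $\min\{t_L+1,\ t_R+1,\ \log_2(n-1)-1\}$ rounds in the worst case. If $t_L=t_R=k-1$, it needs at least $n-2$ rounds.*

### 7.1 Upper Bound

*Proof of Theorem 4.* Without signatures, Theorem 2(ii) implies that a side with no internal channels faces a side with an honest majority. As in [5], we replace each missing channel by relaying through that side and taking the majority. Theorem 2(i), Lemma 1 and Theorem 1 then give the claim.

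With signatures, no two corruptible sets cover $V$, so the second part of Lemma 1 applies. We relay signed messages through the opposite side. This simulates all missing channels, unless one side has no internal channels and the other can be entirely byzantine.

In that remaining case, name the sides so that $L$ has no internal channels and $t_R=k$. Then $t_L<k/3$. Otherwise, $L$ could be split into three corruptible sets, at least two of them nonempty, contrary to Theorem 3(ii).

Run $\Pi_{\mathsf{fast}}$ over the relays for its fixed number of rounds, resolving any ambiguous step arbitrarily. Each party in $L$ then reports to all of $L$, with a signature, the unrejected proposals of its final $Q(0)$. A party $m\in L$ keeps its output $w$ only if $k-t_L$ parties report $(m,w)$. Otherwise it outputs nobody.

If $R$ has an honest party, all simulated channels work. When an honest $m$ chooses $w$, the proof of Theorem 1 shows that every honest party in $L$ reports $(m,w)$. No output changes.

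If $R$ is entirely byzantine, only non-competition matters. Two sets of $k-t_L$ reporters share at least $k-2t_L>t_L$ parties, and hence an honest one. An honest party reports at most one proposal to each $w\in R$. ∎

### 7.2 Lower Bounds

*Proof of Theorem 5.* It suffices to consider a fully-connected authenticated network. Order the parties $p_0,\dots,p_{n-1}$ with alternating sides. Party $p_0$ ranks $p_1$ first. For $i\ge2$, party $p_i$ ranks $p_{i-1}$ first and $p_{i+1}$, if it exists, second. We vary only the input of $p_1$, which ranks either $p_0$ or $p_2$ first.

For $i\ge2$, let $c_i=1$ if $p_i$ outputs $p_{i-1}$, and $c_i=0$ otherwise. If $p_i$ and $p_{i+1}$ are honest, symmetry excludes $c_i=c_{i+1}=1$. Symmetry and stability exclude $c_i=c_{i+1}=0$. So $\beta_i=(c_i+i)\bmod2$ is constant on every interval of honest parties within $p_2,\dots,p_{n-1}$. Without faults, the two inputs of $p_1$ give different values of $\beta_2$.

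*First bound.* Suppose that a protocol takes $T\le\min(t_L,t_R)$ rounds, where $2^{T+1}<n-1$. We use crash faults only, and treat being crashed as a single special state. For $j=0,\dots,T$, we construct two configurations after round $j$, a set $F_j$ of at most $j$ parties, and an interval $I_j$ disjoint from $F_j$, such that:

- only parties in $F_j$ have crashed;
- the configurations differ in the state of one party $q_j$ only;
- with no further crashes, they lead to different values of $\beta$ on $I_j$;
- $|I_j|+1\ge(n-1)/2^j$.

For $j=0$, take the two initial configurations and $I_0=\{p_2,\dots,p_{n-1}\}$. For the step, set $F_{j+1}=F_j\cup\{q_j\}$, and let $I_{j+1}$ be a largest interval in $I_j\setminus\{q_j\}$.

Start from the successor of the first configuration in which nobody newly crashes. Next, let $q_j$ crash after sending all its messages of round $j+1$. Then withdraw these messages one at a time. Once none is left, the successor is the same for both configurations. Reverse these steps for the second configuration.

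Consecutive successors in this sequence differ in at most one party's state. The two ends lead to different values on $I_{j+1}$, so some consecutive pair does too. This completes the step.

After round $T$, we have $|I_T|\ge2$. Some party in $I_T\setminus\{q_T\}$ therefore has the same state in both configurations but different outputs, a contradiction.

*Second bound.* Let $t_L=t_R=k-1$. Run the protocol while dropping all messages between non-consecutive parties. For each consecutive pair, this is a legal execution in which everyone else is byzantine. Hence $\beta_{n-1}=\beta_2$, and $\beta_2$ still changes with the input of $p_1$. That input cannot affect the view of $p_{n-1}$ before round $n-2$. ∎

## 8 Conclusion

We determined when synchronous byzantine stable matching is deterministically solvable, for arbitrary networks and adversary structures. In the standard settings where one side has an honest majority, we showed that optimal resilience costs only $O(\log^2n)$ rounds.

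Several questions remain. When a constant fraction of each side may fail, our upper and lower bounds differ by a factor of $\log n$. An explicit construction of the orders in Lemma 5 would remove the precomputed table. Finally, with signatures and $t_L,t_R\ge k/2$, we have no fast protocol, and our linear lower bound applies only when all but one party on each side may fail.

## A Appendix

### A.1 Preliminaries: Missing Proofs

*Proof of Lemma 1.* The honest parties always form a quorum.

Without signatures, each party sends its input to everyone. In round 2, it echoes to everyone a value that it received from a quorum, if there is one. It outputs $x$ if the parties that echoed $x$ form a non-corruptible set, with grade 1 exactly when they form a quorum. If there is no such $x$, it outputs its input with grade 0.

Since no three corruptible sets cover $V$, two quorums share an honest party. All honest echoes are therefore equal. A non-corruptible set contains an honest party, so $x$ is unique. The honest members of a quorum form a non-corruptible set, so a value with grade 1 is output by all honest parties. A unanimous input is echoed by all honest parties and gets grade 1.

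With signatures, a *certificate* consists of signatures on one statement from a quorum. Since no two corruptible sets cover $V$, it includes an honest signature. All messages below go to everyone.

1. Sign and send your input.
2. If you hold a certificate for an input value, send one such certificate.
3. If you sent a certificate for $x$ and received none for another value, sign and send $(\mathsf{commit},x)$.
4. If you hold a certificate for $(\mathsf{commit},x)$, send it and output $x$ with grade 1.

Any other party outputs, with grade 0, the value of a commit certificate received in round 4, or its own input if it receives none.

Honest parties cannot commit to different values, since each would have seen the other's certificate in round 2. So all commit certificates concern one value, and a party with grade 1 delivers it to everyone. If the honest inputs are unanimous, no other value has a certificate, and all honest parties commit and obtain grade 1. ∎

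*Proof of Lemma 2.* Shift the range into $[0,2^J]$, where $J=\lceil\log_2M\rceil$. For $h=2^{J-1},\dots,2,1$, a party with current value $z$ does the following. For each odd multiple $\theta$ of $h$ in the range, it runs $\mathsf{GA}$ on the bit indicating whether $z>\theta$. If some instance $\theta$ does not return its own bit with grade 1, it sets $z:=\theta$.

Suppose that before step $h$, the honest values lie in an interval $[2hj,2h(j+1)]$ with $j$ an integer. Every instance except possibly that of the midpoint $\theta$ has unanimous inputs, so parties can move only to $\theta$. If one moves, the honest bits for $\theta$ differ, and $\theta$ lies between two honest values.

All parties that stay obtained their own bit with grade 1, so they hold the same bit. The honest values now lie in one closed half of the interval. By induction, they end in an interval of length 1. ∎
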